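# Optimal ε-Nash Rates for Linear Quadratic Extended Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close to a Nash equilibrium $N$ players can come while staying near the equilibrium of a linear quadratic extended mean field game. We assume open-loop controls, convex individual costs, non-degenerate noise and control coefficients, and a unique mean field equilibrium. No smallness or monotonicity condition is imposed. The answer is decided by the non-symmetric Riccati equation of the game. If this equation is solvable on the whole horizon, exact Nash equilibria converge to the mean field equilibrium. If it is not, no sequence of $O(N^{-2})$-Nash equilibria does so in mean square. For analytic coefficients, the Riccati solution continues meromorphically through its blow-up times; let $k\ge1$ be the highest order of its poles. We prove that the mean field equilibrium is then a limit of $\varepsilon_N$-Nash equilibria, in mean square or in probability, if and only if $N^{2k/(2k-1)}\varepsilon_N\to\infty$. Moreover, for $N^{-1}\ll\rho\ll N^{1-1/k}$, the least Nash gap within mean square distance $\rho$ is asymptotic to $c_*N^{-2k/(2k-1)}\rho^{-1/(2k-1)}$, with an explicit constant $c_*$. Every integer $k\geq 1$ occurs with constant coefficients.

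## 1 Introduction

Mean field games (MFGs for short) were introduced in [9] and [13] as approximations of Nash games with many players. They are usually justified by showing that the mean field strategies form an $\varepsilon_N$-Nash equilibrium of the $N$-player game, with $\varepsilon_N\to0$. In an *extended* MFG (EMFG for short), the players also interact through their controls. Building on [3], Bensoussan, Li and Yam [2] reduce the linear quadratic EMFG to a forward-backward system of ordinary differential equations. They give sufficient conditions for the solvability of this system and of a non-symmetric Riccati equation, and they obtain the rate $N^{-1/2}$. They also exhibit a critical horizon at which existence or uniqueness fails.

For constant coefficients, critical horizons are isolated. Just past the one found in [2], the EMFG has a unique equilibrium again, although the Riccati solution now blows up inside the time interval. This suggests our question. *If the players may correct the mean field strategies in any way that vanishes as $N\to\infty$, how small can they make $\varepsilon_N$? Does the answer record that a critical horizon has been crossed?*

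The closest works are those of Huang and Zhou [11] and Huang and Yang [10]. The first shows that feedback Nash equilibria with uniformly bounded Riccati matrices exist for all large $N$ exactly when a non-symmetric Riccati equation is solvable. It also observes that the fixed point problem can remain solvable when that equation is not. The second obtains decentralized $O(1/N)$-Nash equilibria when the Riccati equations are solvable. For games with interaction through controls, [14], [15] and [1] prove convergence of Nash equilibria under smallness, structural or monotonicity conditions. Lacker [12] identifies the limits of approximate equilibria with weak MFG solutions, without rates and under growth conditions that exclude fully quadratic costs. The works [17], [5] and [4] show that some mean field equilibria are not limits of exact Nash equilibria when there are several of them. Worst-case lower bounds for the exploitability of mean field policies are given in [18]. In contrast, we optimize over all strategy profiles of a given game whose mean field equilibrium is unique. We know of no published determination of this optimal rate.

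Under Assumptions (A1)–(A3) of Section 2, we prove three results.

1. For bounded measurable coefficients, the least Nash gap is described by one deterministic function that does not depend on $N$ (Theorem 3.1). Consequently, either exact equilibria converge in mean square, or no $O(N^{-2})$-Nash equilibria do (Theorem 3.2).
2. If the singularities of the Riccati solution are of power type with highest order $k$, we obtain the least gap with its exact constant, in the range $N^{-1}\ll\rho\ll N^{1-1/k}$ (Theorem 4.1). This covers all analytic coefficients for which blow-up occurs.
3. In that case the critical tolerance is $N^{-2k/(2k-1)}$, even if only the average control is required to converge, and only in probability (Theorem 4.2).

For analytic coefficients the critical exponents are therefore $2,\frac43,\frac65,\dots$. As an illustration, let $dy^i=v^idt+\sigma dW^i$ on $[0,2]$, with cost $\frac12\mathbb E[\int_0^2|v^i|^2dt+|y^i_2-2y^{-i}_2|^2]$, where $y^{-i}$ is the average state of the other players. For $N^{-1}\ll\rho\ll1$, the least gap within mean square distance $\rho$ is asymptotic to $\pi^2\sigma^4/(16N^2\rho)$.

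The mechanism is as follows. At each time $s$, the average state receives a shock of order $N^{-1/2}$. The equilibrium response to this shock solves the EMFG restarted at $s$, which is nearly singular when $s$ is close to a pole. The players must then either amplify the shock or leave their optimality conditions partly unsatisfied.

Our use of the fundamental matrix follows Yong's treatment of linear forward-backward stochastic equations [19]. The idea of solving such equations approximately is due to Ma and Yong [16]. The deterministic problem that we reach is solved by Tikhonov regularization [6], and its value is a distance function in the sense of [7].

Section 2 formulates the problem, and Section 3 reduces it to a deterministic one. Section 4 gives the optimal rate and examples. The lemmas are proved in Appendix A.

## 2 Problem Formulation

### 2.1 The Game with $N$ Players

We use the model of [2]. Let $W^1,\dots,W^N$ be independent $n$-dimensional Brownian motions. Let $x^1_0,\dots,x^N_0$ be independent of them and i.i.d., with a fixed square-integrable law. Let $\mathcal F_t$ be the augmented filtration generated by all these data. Each player chooses a control in $\mathbb H:=L^2_{\mathcal F}(0,T;\mathbb R^m)$, whose norm is denoted by $\|\cdot\|$.

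For any family $(a^i)$ we write
$$h:=\frac1{N-1},\qquad a^{-i}:=h\sum_{j\ne i}a^j,\qquad \bar a:=\frac1N\sum_ja^j .$$
Bars on coefficient matrices are only part of their names. Under a profile $\mathbf v=(v^1,\dots,v^N)$, the states and costs are
$$dy^i=(Ay^i+Bv^i+\bar Ay^{-i}+\bar Bv^{-i})\,dt+\sigma\,dW^i,\qquad y^i_0=x^i_0,\tag{2.1}$$
$$J^i(\mathbf v)=\mathbb E\Big[\int_0^Tf(y^i,v^i,y^{-i},v^{-i})\,dt+g(y^i_T,y^{-i}_T)\Big],$$
where
$$\begin{aligned}
f(y,v,z,w)&=\tfrac12\big[y^\top Qy+v^\top Pv+(y-Sz)^\top\bar Q(y-Sz)+(v-Rw)^\top\bar P(v-Rw)\big]\\
&\quad+(y-\bar Sz)^\top\mathsf N(v-\bar Rw),\\
g(y,z)&=\tfrac12\big[y^\top Q_Ty+(y-S_Tz)^\top\bar Q_T(y-S_Tz)\big].
\end{aligned}$$
The running coefficients are deterministic, bounded and measurable functions of time. The matrices $Q,\bar Q,P,\bar P,Q_T,\bar Q_T$ are symmetric. Set
$$\begin{gathered}
\mathcal P=P+\bar P(I-R),\qquad \mathcal Q=Q+\bar Q(I-S),\qquad G=Q_T+\bar Q_T(I-S_T),\\
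\mathcal R=\mathsf N(I-\bar R),\qquad\mathcal S=\mathsf N^\top(I-\bar S).
\end{gathered}$$
We assume that, for some $\delta>0$ and at all times:

**(A1)** $f(y,v,0,0)\ge\delta|v|^2$ and $g(y,0)\ge0$ for all $y,v$.

**(A2)** $\sigma\sigma^\top\ge\delta I$, $BB^\top\ge\delta I$ and $\mathcal P^\top\mathcal P\ge\delta I$.

Condition (A1) and the condition on $B$ follow from the convexity assumptions of [2], where $\mathcal P$ is also inverted throughout. The boundedness and non-degeneracy of $\sigma$ are additional.

**Definition 2.1.** The *Nash gap* of a profile $\mathbf v$ is
$$\mathcal E_N(\mathbf v):=\max_i\Big[J^i(\mathbf v)-\inf_{u\in\mathbb H}J^i(v^1,\dots,v^{i-1},u,v^{i+1},\dots,v^N)\Big].$$
The profile is an *$\varepsilon$-Nash equilibrium* if $\mathcal E_N(\mathbf v)\le\varepsilon$.

### 2.2 The Extended Mean Field Game and Its Riccati Equation

Replace $(y^{-i},v^{-i})$ by deterministic functions $(\xi,\upsilon)$. By (A1), player $i$ then has a unique optimal control $\hat v^i$, with state $\hat x^i$, both depending only on $(x_0^i,W^i)$. This is a mean field equilibrium if $\mathbb E\hat x^i=\xi$ and $\mathbb E\hat v^i=\upsilon$. Define
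$$\mathcal K=-\mathcal P^{-1}(\mathcal S,\;B^\top),\qquad\mathcal D=\begin{pmatrix}B+\bar B\\-\mathcal R\end{pmatrix},\qquad\mathcal A=\begin{pmatrix}A+\bar A&0\\-\mathcal Q&-A^\top\end{pmatrix}+\mathcal D\mathcal K .$$
Taking expectations in the maximum principle shows that $\mathbb E\hat v^i$ is the unique minimizer of the noiseless problem started from $\mathbb Ex_0^1$. Hence, as in [2, Section 2.2], equilibria correspond to the solutions of
$$\frac d{dt}\binom\xi\eta=\mathcal A\binom\xi\eta,\qquad\xi_0=\mathbb Ex^1_0,\qquad\eta_T=G\xi_T,\qquad\upsilon=\mathcal K\binom\xi\eta.\tag{2.2}$$
Our last standing assumption is:

**(A3)** System (2.2) has a unique solution.

Let $\Phi(t,s)$ be the fundamental solution associated with $\mathcal A$, and put
$$\Psi_t=(U_t,V_t):=(-G,I)\Phi(T,t),\qquad\Sigma:=\{t\in[0,T]:\det V_t=0\}.$$
The matrix $\Psi_t$ is Lipschitz in $t$ and has rank $n$. Assumption (A3) says that $V_0$ is invertible, so $\Sigma\subset(0,T)$.

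Off $\Sigma$, the matrix $\Gamma=-V^{-1}U$ solves the non-symmetric Riccati equation of [2, Section 3.4]. In terms of the blocks of $\mathcal A$, this equation is
$$\dot\Gamma=\mathcal A_{21}+\mathcal A_{22}\Gamma-\Gamma\mathcal A_{11}-\Gamma\mathcal A_{12}\Gamma,\qquad\Gamma_T=G.\tag{2.3}$$
Since $V_t^{-1}=(-\Gamma_t,I)\Phi(t,T)\binom0I$, the quantities $|V_t^{-1}|$ and $1+|\Gamma_t|$ are comparable. Thus (2.3) is solvable on $[0,T]$ if and only if $\Sigma=\emptyset$.

**Problem 2.1.** Let $D_N(\mathbf v):=\frac1N\sum_i\|v^i-\hat v^i\|^2$ be the mean square distance to the mean field strategies. Determine, for large $N$,
$$\mathcal E_N^*(\rho):=\inf\{\mathcal E_N(\mathbf v):D_N(\mathbf v)\le\rho\}.$$

The profiles here need not be symmetric, linear or decentralized. Assumptions (A1)–(A3) are in force in all the statements below. The letters $c,C$ denote positive constants that depend only on the data of the game.

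## 3 Reduction to a Deterministic Problem

### 3.1 The Game Restarted at Time $s$

Let $\mathsf H=L^2(0,T;\mathbb R^m)$, and let $\mathsf H_s$ be the subspace of functions vanishing before time $s$. We write $|\cdot|$ for Euclidean norms, for the norm of $\mathsf H$, and for the Hilbert–Schmidt norm of a map from a Euclidean space into $\mathsf H$.

For $x\in\mathbb R^n$, $u\in\mathsf H_s$ and $h\in[0,1]$, solve on $[s,T]$ the forward equation and then the two backward equations
$$\begin{aligned}
\dot y&=(A+\bar A)y+(B+\bar B)u,&y_s&=x,\\
-\dot p&=A^\top p+h\bar A^\top q+\mathcal Qy+\mathcal Ru,&p_T&=Gy_T,\\
-\dot q&=\bar A^\top p+(A+(1-h)\bar A)^\top q+f_z(y,u,y,u),\quad&q_T&=g_z(y_T,y_T).
\end{aligned}\tag{3.1}$$
Define linear maps $\mathcal L_s^h:\mathsf H_s\to\mathsf H_s$ and $b_s^h:\mathbb R^n\to\mathsf H_s$ by
$$\mathcal L_s^hu+b_s^hx:=\mathbf 1_{[s,T]}\big(\mathcal Pu+\mathcal Sy+B^\top p+h\bar B^\top q\big).\tag{3.2}$$
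We omit the superscript when $h=0$. The equation $\mathcal L_su+b_sx=0$ says that $u$ is an equilibrium mean control of the EMFG started at time $s$ with mean state $x$. In particular,
$$\mathcal L_0\upsilon+b_0\mathbb Ex_0^1=0.\tag{3.3}$$

Next define the self-adjoint operator $\mathcal H^h$ on $\mathsf H$ by
$$\langle u,\mathcal H^hu\rangle=2\int_0^Tf(y,u,z,0)\,dt+2g(y_T,z_T),$$
where $y_0=z_0=0$ and
$$\dot y=Ay+Bu+\bar Az,\qquad\dot z=h\bar Ay+h\bar Bu+(A+(1-h)\bar A)z.\tag{3.4}$$
For $h=0$ we have $z=0$, so $\mathcal H\ge2\delta I$ by (A1). Let $\mathcal H^h_s$ be the compression of $\mathcal H^h$ to $\mathsf H_s$, extended by the identity on $\mathsf H_s^\perp$.

Finally, define $\phi_s,\psi_s:\mathbb R^n\to\mathsf H_s$ by
$$(\phi_sx)(t)=\mathbf 1_{\{t\ge s\}}\mathcal K_t\Phi(t,s)\binom0x,\qquad(\psi_s\ell)(t)=\mathbf 1_{\{t\ge s\}}(\Psi_t\mathcal D_t\mathcal P_t^{-1})^\top\ell .$$

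**Lemma 3.1.**

(i) *The operators $\mathcal L_s^h,b_s^h,\mathcal H_s^h$ are bounded and Lipschitz in $h$, uniformly in $s$. The maps $b_s,\phi_s,\psi_s$ are norm continuous in $s$, and $\mathcal H_s^{\pm1/2}$ are strongly continuous in $s$.*

(ii) *For $\ell,x\in\mathbb R^n$ and $u\in\mathsf H_s$,*
$$\big|\ell^\top U_sx+\langle\psi_s\ell,\mathcal L_su+b_sx\rangle\big|\le C|V_s^\top\ell|\,(|x|+|u|).$$

(iii) *If $s\notin\Sigma$, then $\mathcal L_s$ is invertible on $\mathsf H_s$, and $\|\mathcal L_s^{-1}+\phi_sV_s^{-1}\psi_s^*\|_{\rm op}\le C$.*

(iv) *For $s<T$ and $d>0$, the map $\mathbf 1_{[s,s+d]}\phi_s$ is injective.*

### 3.2 The Nash Gap of a Profile

Let $\mathbf W=(W^1,\dots,W^N)$ and $\mathbf e=N^{-1/2}(I,\dots,I)\in\mathbb R^{n\times nN}$, so that $\mathbf e\mathbf e^\top=I$. Viewing $w\in\mathbb H$ as an $\mathsf H$-valued random variable, martingale representation gives
$$w=w^0+N^{-1/2}\int_0^T\kappa_s\,d\mathbf W_s,\qquad\|w\|^2=\mathbb E|w^0|^2+\frac1N\mathbb E\int_0^T|\kappa_s|^2ds.\tag{3.5}$$
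Here $w^0$ is $\mathcal F_0$-measurable and $\kappa$ is predictable. The process $w$ is adapted exactly when $\mathbf 1_{[0,t]}w$ is $\mathcal F_t$-measurable for every $t$. This holds exactly when $\kappa_s$ maps $\mathbb R^{nN}$ into $\mathsf H_s$ for almost every $s$.

We call $(w^0,\kappa)$ the *coordinates* of $w$, and set
$$\|w\|_*^2:=\mathbb E|(\mathcal H^h)^{-1/2}w^0|^2+\frac1N\mathbb E\int_0^T|(\mathcal H_s^h)^{-1/2}\kappa_s|^2ds .$$
For large $N$, the norms $\|\cdot\|_*$ and $\|\cdot\|$ are uniformly equivalent. Let $r^i\in\mathbb H$ denote the gradient of $J^i$ with respect to $v^i$ at the profile $\mathbf v$.

**Lemma 3.2.** *For large $N$, every profile satisfies $\mathcal E_N(\mathbf v)=\frac12\max_i\|r^i\|_*^2\ge\frac12\|\bar r\|_*^2$. If $\bar v$ has coordinates $(w^0,\kappa)$, then $\bar r$ has coordinates*
$$\mathcal L_0^hw^0+b_0^h\bar x_0\qquad\text{and}\qquad\varrho_s:=\mathcal L_s^h\kappa_s+b_s^h\sigma_s\mathbf e.\tag{3.6}$$

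**Lemma 3.3.** *For large $N$, the following hold.*

(i) *The profile $\hat{\mathbf v}=(\hat v^1,\dots,\hat v^N)$ satisfies $\mathcal E_N(\hat{\mathbf v})\le C/N$.*

(ii) *Every profile satisfies $\|\bar v-\upsilon\|\le D_N(\mathbf v)^{1/2}+CN^{-1/2}$.*

(iii) *For every $w\in\mathbb H$ there is a profile with $\bar v=w$, with $r^1=\dots=r^N$, and with $D_N(\mathbf v)^{1/2}\le\|w-\upsilon\|+CN^{-1/2}$.*

### 3.3 A Scaling Law for Measurable Coefficients

For $a\ge0$, define the non-increasing function
$$\omega(a):=\inf\Big\{\Big(\int_0^T\big|\mathcal H_s^{-1/2}(\mathcal L_s\kappa_s+b_s\sigma_s)\big|^2ds\Big)^{1/2}:\ \int_0^T|\kappa_s|^2ds\le a^2\Big\}.\tag{3.7}$$
The infimum is over deterministic measurable families of linear maps $\kappa_s:\mathbb R^n\to\mathsf H_s$. It does not involve $N$.

**Theorem 3.1.** *There is $C_0$ such that, for all large $N$,*
$$\omega(a+C_0)-\frac{C_0(1+a)}N\ \le\ \sqrt{2N\,\mathcal E_N^*(a^2/N)}\ \le\ \omega(a-C_0)+\frac{C_0(1+a)}N.\tag{3.8}$$
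*The first inequality holds for every $a\ge0$, and the second for every $a\ge C_0$.*

*Proof.* Let $D_N(\mathbf v)\le a^2/N$, and let $(w^0,\kappa)$ be the coordinates of $\bar v$. By (3.5) and Lemma 3.3(ii), $\mathbb E\int|\kappa_s|^2ds\le(a+C)^2$. The deterministic family $\tilde\kappa_s=\mathbb E[\kappa_s]\mathbf e^\top$ obeys the same bound, and
$$\mathbb E[\varrho_s]\mathbf e^\top=\mathcal L_s^h\tilde\kappa_s+b_s^h\sigma_s.$$
Lemma 3.2 and Jensen's inequality give
$$2N\mathcal E_N(\mathbf v)\ge\int_0^T\big|(\mathcal H_s^h)^{-1/2}(\mathcal L_s^h\tilde\kappa_s+b_s^h\sigma_s)\big|^2ds.\tag{3.9}$$
By Lemma 3.1(i), replacing $h$ by $0$ changes the square root of the right side by at most $Ch(1+a)$. This proves the first inequality.

Conversely, let $\tilde\kappa$ be deterministic with $\int|\tilde\kappa_s|^2ds\le(a-C_0)^2$. By (A3) and Lemma 3.1, the inverse $(\mathcal L_0^h)^{-1}$ exists and is uniformly bounded for large $N$. Put
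$$w^0=-(\mathcal L_0^h)^{-1}b_0^h\bar x_0,\qquad w=w^0+N^{-1/2}\int_0^T\tilde\kappa_s\mathbf e\,d\mathbf W_s.\tag{3.10}$$
By (3.3), $\|w^0-\upsilon\|\le CN^{-1/2}$. If $C_0$ is large enough, the profile that Lemma 3.3(iii) associates with $w$ therefore has $D_N\le a^2/N$.

The gradients of this profile coincide, and the first coordinate in (3.6) vanishes. Hence (3.9) is an equality for it. Replacing $h$ by $0$ as before and minimizing over $\tilde\kappa$ proves the second inequality. ∎

**Theorem 3.2.**

(i) *If (2.3) is solvable on $[0,T]$, then for large $N$ there is an exact Nash equilibrium with $D_N\le C/N$.*

(ii) *Otherwise there is $\rho_0>0$ such that, for large $N$ and $0\le\rho\le\rho_0$,*
$$\mathcal E_N^*(\rho)\ge\frac c{N(1+N\rho)} .$$
*In particular, $D_N(\mathbf v^N)\to0$ then forces $N^2\mathcal E_N(\mathbf v^N)\to\infty$.*

**Remark 3.1.** Part (i) and Lemma 3.3(i) are open-loop counterparts of results in [11] and [10], included for comparison. The obstruction in (ii) comes from the idiosyncratic noise. If $\sigma=0$, the choice $\tilde\kappa=0$ in (3.10) gives exact equilibria with $D_N\le C/N$, whatever $\Sigma$ is.

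*Proof.* (i) By Lemma 3.1, the inverses $(\mathcal L_s^h)^{-1}$ are bounded uniformly in $s$ for large $N$. Take $\tilde\kappa_s=-(\mathcal L_s^h)^{-1}b_s^h\sigma_s$ in (3.10).

(ii) Choose $t_0\in\Sigma$ and a unit vector $\ell$ with $V_{t_0}^\top\ell=0$. Then $|V_s^\top\ell|\le C|s-t_0|$. Since $\Psi$ has rank $n$ and $\sigma$ is non-degenerate, $|\ell^\top U_s\sigma_s|\ge c$ for $s$ near $t_0$.

Apply Lemma 3.1(ii) to each column of $(\sigma_s,\kappa_s)$. For small $\tau$ and $s\in[t_0,t_0+\tau]$, we obtain
$$c\le C|\mathcal L_s\kappa_s+b_s\sigma_s|+C\tau(1+|\kappa_s|).$$
Taking $L^2$ norms over this interval gives $c\sqrt\tau\le C\omega(a)+C\tau(1+a)$. Choose $\sqrt\tau$ to be a small multiple of $(1+a)^{-1}$. This yields $\omega(a)\ge c/(1+a)$.

Now apply (3.8) with $a^2=N\rho$. Its error term is at most half of its main term when $(1+a)^2/N$ is small enough. ∎

## 4 The Optimal Rate beyond a Blow-up Time

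For a real number $k\ge1$, we introduce the following condition.

**(P$_k$)** The set $\Sigma=\{t_1,\dots,t_J\}$ is finite and non-empty, and $\sigma$ is continuous at each $t_j$. There are matrices $\Lambda_j$, not all zero, such that $|t-t_j|^kV_t^{-1}$ tends to $\Lambda_j$ as $t\downarrow t_j$, and to $\Lambda_j$ or $-\Lambda_j$ as $t\uparrow t_j$.

Suppose that the coefficients are real analytic on $[0,T]$ and that (2.3) is not solvable on $[0,T]$. Since $V_T=I$, the matrices $V^{-1}$ and $\Gamma$ are meromorphic. By Section 2.2 their poles have the same orders. Thus (P$_k$) holds, with $k$ the highest order of a pole of $\Gamma$ in $[0,T]$.

### 4.1 Exact Asymptotics of the Least Nash Gap

Define the $n\times n$ matrices
$$\begin{gathered}
\mathsf O_j=\phi_{t_j}^*\phi_{t_j},\qquad\mathsf C_j=\psi_{t_j}^*\mathcal H\psi_{t_j},\\
\Xi_j=\mathsf O_j^{1/2}\Lambda_j\mathsf C_j\Lambda_j^\top\mathsf O_j^{1/2},\qquad Y_j=\mathsf O_j^{1/2}\Lambda_jU_{t_j}\sigma_{t_j},
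\end{gathered}$$
and the numbers
$$\chi=\sum_{j=1}^J\operatorname{tr}\Big(Y_j^\top\,\Xi_j^{\frac1{2k}-1}\,Y_j\Big),\qquad\iota_k=\frac{\pi}{2k^2\sin\frac\pi{2k}},\qquad c_*=\frac{2k-1}2(\iota_k\chi)^{\frac{2k}{2k-1}}.\tag{4.1}$$
The negative power of $\Xi_j$ is taken on its range and is zero on its kernel.

**Theorem 4.1.** *Assume (P$_k$). Then $c_*>0$. For every sequence $\rho_N$ with $N\rho_N\to\infty$ and $\rho_N=o(N^{1-1/k})$,*
$$\mathcal E_N^*(\rho_N)=(c_*+o(1))\;N^{-\frac{2k}{2k-1}}\;\rho_N^{-\frac1{2k-1}} .$$

**Remark 4.1.** Only the singularities of highest order contribute, and their leading coefficients may have any rank. The constant $c_*$ does not depend on the initial distribution.

*Proof.* **Step 1: the constant.** Put
$$\zeta_s=\mathcal H_s^{-1/2}b_s\sigma_s,\qquad\mathsf M_j=\phi_{t_j}\Lambda_j\psi_{t_j}^*\mathcal H_{t_j}^{1/2}.$$
Condition (P$_k$) gives $\Lambda_jV_{t_j}=0$. Apply Lemma 3.1(ii) with $u=0$, taking $\ell^\top$ to be a row of $\Lambda_j$. We get
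$$\Lambda_j\psi_{t_j}^*b_{t_j}=-\Lambda_jU_{t_j},\qquad\text{hence}\qquad\mathsf M_j\zeta_{t_j}=-\phi_{t_j}\Lambda_jU_{t_j}\sigma_{t_j}.\tag{4.2}$$
If $\Lambda_j\ne0$, then $\Lambda_jU_{t_j}\ne0$, because $\Psi_{t_j}$ has rank $n$. In that case $\mathsf M_j\zeta_{t_j}\ne0$, by (A2) and Lemma 3.1(iv).

Write $\phi_{t_j}=E_j\mathsf O_j^{1/2}$, where $E_j$ is an isometry. Then $\mathsf M_j\mathsf M_j^*=E_j\Xi_jE_j^*$ and $\mathsf M_j\zeta_{t_j}=-E_jY_j$. For a finite rank operator $\mathsf M$ and $\alpha>0$, the singular value decomposition [8] gives $(\mathsf M^*\mathsf M)^\alpha=\mathsf M^*(\mathsf M\mathsf M^*)^{\alpha-1}\mathsf M$. Therefore
$$\chi=\sum_j\operatorname{tr}\big(\zeta_{t_j}^*(\mathsf M_j^*\mathsf M_j)^{\frac1{2k}}\zeta_{t_j}\big)>0.\tag{4.3}$$

**Step 2: the minimizers in (3.7).** For $s\notin\Sigma$, let $M_s=\mathcal L_s^{-1}\mathcal H_s^{1/2}$ on $\mathsf H_s$, extended by zero on $\mathsf H_s^\perp$. The residual $\epsilon=\mathcal H_s^{-1/2}(\mathcal L_s\kappa+b_s\sigma_s)$ determines $\kappa=M_s(\epsilon-\zeta_s)$. For $\theta>0$, the quantity $|\epsilon|^2+\theta^2|\kappa|^2$ is therefore minimized at
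$$\epsilon_s^\theta=\zeta_s-(I+\theta^2M_s^*M_s)^{-1}\zeta_s,\qquad\kappa_s^\theta=-M_s(I+\theta^2M_s^*M_s)^{-1}\zeta_s .$$
Set $a_\theta^2=\int_0^T|\kappa_s^\theta|^2ds$. By minimality, no family of norm at most $a_\theta$ has a smaller residual than $\kappa^\theta$. With $F_1(z)=z^2/(1+z)^2$ and $F_2(z)=z/(1+z)^2$, it follows that
$$\begin{aligned}
\omega(a_\theta)^2&=\int_0^T\operatorname{tr}\big(\zeta_s^*F_1(\theta^2M_s^*M_s)\zeta_s\big)ds,\\
\theta^2a_\theta^2&=\int_0^T\operatorname{tr}\big(\zeta_s^*F_2(\theta^2M_s^*M_s)\zeta_s\big)ds.
\end{aligned}\tag{4.4}$$

**Step 3: the limit $\theta\to0$.** Both functions $F_l$ are bounded by $\min(1,z)$. Lemma 3.1(iii) and (P$_k$) give $\|M_s\|_{\rm op}\le C\operatorname{dist}(s,\Sigma)^{-k}$. Hence the times outside fixed small disjoint neighbourhoods of the $t_j$ contribute $O(\theta^2)$ to (4.4).

Near $t_j$, substitute $s=t_j+\theta^{1/k}x$. For fixed $x\ne0$, Lemma 3.1 gives $\zeta_s\to\zeta_{t_j}$ and
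$$\theta M_s=-\phi_s(\theta V_s^{-1})(\mathcal H_s^{1/2}\psi_s)^*+O(\theta)\longrightarrow\pm|x|^{-k}\mathsf M_j$$
in operator norm. The integrands are dominated by $C\min(1,|x|^{-2k})$.

For every $\lambda\ge0$, a change of variable gives
$$\int_{\mathbb R}F_l(\lambda|x|^{-2k})\,dx=\lambda^{\frac1{2k}}\int_{\mathbb R}F_l(|x|^{-2k})\,dx.$$
The integrals on the right are Beta integrals, equal for $l=1$ and $l=2$ respectively to
$$\int_{\mathbb R}\frac{dx}{(1+|x|^{2k})^2}=(2k-1)\iota_k,\qquad\int_{\mathbb R}\frac{|x|^{2k}\,dx}{(1+|x|^{2k})^2}=\iota_k .$$
Dominated convergence, the spectral decomposition of $\mathsf M_j^*\mathsf M_j$ and (4.3) now yield
$$\omega(a_\theta)^2\sim(2k-1)\iota_k\chi\,\theta^{1/k},\qquad a_\theta^2\sim\iota_k\chi\,\theta^{1/k-2}.$$
Since $\omega$ is monotone, eliminating $\theta$ gives
$$\omega(a)^2\sim2c_*\,a^{-\frac2{2k-1}}\qquad(a\to\infty).\tag{4.5}$$

**Step 4: conclusion.** Take $a=\sqrt{N\rho_N}\to\infty$ in (3.8). By (4.5), $\omega(a\pm C_0)\sim\omega(a)$. The condition $\rho_N=o(N^{1-1/k})$ is equivalent to $a/N=o(a^{-1/(2k-1)})$, so the error terms in (3.8) are $o(\omega(a))$. Thus $2N\mathcal E_N^*(\rho_N)\sim\omega(a)^2$, which is the claim. ∎

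### 4.2 A Necessary and Sufficient Condition on the Tolerance

A lower bound in mean square leaves open that the players could do better by making large corrections on rare events. The next theorem shows that this does not change the threshold.

**Theorem 4.2.** *Assume (P$_k$), and let $\varepsilon_N>0$. The following statements are equivalent.*

(a) *$N^{2k/(2k-1)}\varepsilon_N\to\infty$.*

(b) *For all large $N$ there are $\varepsilon_N$-Nash equilibria $\mathbf v^N$ such that $D_N(\mathbf v^N)\to0$.*

(c) *For all large $N$ there are $\varepsilon_N$-Nash equilibria $\mathbf v^N$ such that $\int_0^T|\bar v^N_t-\upsilon_t|^2dt\to0$ in probability.*

*Proof.* Write $\gamma=2k/(2k-1)$. Suppose that (a) holds, and set
$$\lambda_N=\min(N^\gamma\varepsilon_N,\log N),\qquad\rho_N=(2c_*/\lambda_N)^{2k-1}.$$
Then $\rho_N\to0$ and $N\rho_N\to\infty$. Theorem 4.1 gives $\mathcal E_N^*(\rho_N)\sim\frac12\lambda_NN^{-\gamma}$, so $\mathcal E_N^*(\rho_N)<\varepsilon_N$ for large $N$. This proves (b). Lemma 3.3(ii) shows that (b) implies (c).

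Suppose now that (a) fails, so that $\varepsilon_N\le LN^{-\gamma}$ along a subsequence. Take any $\varepsilon_N$-Nash equilibria along this subsequence. Let $(w^0,\kappa)$ be the coordinates of $\bar v$, and let $\varrho$ be as in (3.6).

**Step 1: a window after the singularity.** Choose $j$ with $\Lambda_j\ne0$, and $d>0$ with $(t_j,t_j+d]\subset[0,T]\setminus\Sigma$. Put
$$\tau=KN^{-1/(2k-1)},\qquad\mathcal I=[t_j+\tau,\,t_j+d].$$
We shall first take $K$ large and then $N$ large. The constants $c,C$ do not depend on $K$.

For $s\in\mathcal I$ we have $\|\mathcal L_s^{-1}\|_{\rm op}\le C\tau^{-k}$. Also $h\tau^{-k}\le2K^{-k}$, because $k/(2k-1)\le1$. For large $K$, a Neumann series therefore gives $\|(\mathcal L_s^h)^{-1}\|_{\rm op}\le C\tau^{-k}$ and
$$\mu_s:=(\mathcal L_s^h)^{-1}b_s^h\sigma_s=\mathcal L_s^{-1}b_s\sigma_s+O(K^{-k}\tau^{-k}).$$
By Lemma 3.1(iii) and (4.2),
$$(s-t_j)^k\mathcal L_s^{-1}b_s\sigma_s\longrightarrow\phi_{t_j}\Lambda_jU_{t_j}\sigma_{t_j}\qquad(s\downarrow t_j).$$
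By Lemma 3.1(iv), the restriction of this limit to $[t_j,t_j+d]$ is non-zero. Since $\mu_s$ vanishes before time $s$, we conclude that
$$|\mathbf 1_{\mathcal I}\mu_s|\ge c\tau^{-k}\qquad\text{for }s\in[t_j+\tau,t_j+2\tau].\tag{4.6}$$

**Step 2: an independent Gaussian component.** For $s\in\mathcal I$, equation (3.6) gives $\kappa_s=-\mu_s\mathbf e+(\mathcal L_s^h)^{-1}\varrho_s$. For $s>t_j+d$, adaptedness gives $\mathbf 1_{\mathcal I}\kappa_s=0$. Thus
$$\mathbf 1_{\mathcal I}(\bar v-\upsilon)=Z_1+Z_2+Z_3,$$
where $Z_1$ is $\mathcal F_{t_j+\tau}$-measurable and
$$Z_2=-N^{-1/2}\int_{\mathcal I}\mathbf 1_{\mathcal I}\mu_s\mathbf e\,d\mathbf W_s,\qquad Z_3=N^{-1/2}\int_{\mathcal I}\mathbf 1_{\mathcal I}(\mathcal L_s^h)^{-1}\varrho_s\,d\mathbf W_s .$$
The variable $Z_2$ is a centred Gaussian element of $\mathsf H$, independent of $Z_1$. By (4.6) and Lemma 3.2,
$$\begin{gathered}
\nu^2:=\mathbb E|Z_2|^2\ge\frac{c\,\tau^{1-2k}}N=cK^{1-2k},\\
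\mathbb E|Z_3|^2\le C\tau^{-2k}\|\bar r\|^2\le C\tau^{-2k}\varepsilon_N\le CLK^{-2k}.
\end{gathered}$$

**Step 3: failure of concentration.** Gaussianity gives $\mathbb E|Z_2|^4\le3\nu^4$. The Paley–Zygmund inequality then yields $\mathbb P(|Z_2|\ge\nu/2)\ge3/16$.

The variables $Z_1+Z_2$ and $Z_1-Z_2$ have the same law, and their norms add up to at least $2|Z_2|$. Hence $\mathbb P(|Z_1+Z_2|\ge\nu/2)\ge3/32$.

For large $K$, Chebyshev's inequality gives $\mathbb P(|Z_3|\ge\nu/4)\le CL/K\le1/32$. Therefore
$$\mathbb P\big(|\bar v-\upsilon|\ge cK^{1/2-k}\big)\ge\frac1{16}$$
for all large $N$ in the subsequence, and (c) fails. ∎

**Remark 4.2.** For constant coefficients, $\det V_t$ is an entire function of $T-t$ that equals $1$ at the origin. Its positive zeros are the critical horizons, and they form a discrete set. The counterexample of [2] locates such a zero numerically. Under (A1) and (A2), Theorem 3.2(i) applies before the first critical horizon. Theorems 4.1 and 4.2 apply, with an integer $k$, at every later horizon that is not critical. So uniqueness of the mean field equilibrium returns after a critical horizon, but approximation by $O(N^{-2})$-Nash equilibria never does.

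### 4.3 Examples

In both examples, $T=2$, $\sigma>0$ is a scalar constant, and
$$dy^i=(v^i+\bar B_tv^{-i})\,dt+\sigma\,dW^i,\qquad f=\tfrac12|v|^2,\qquad g=\tfrac12|y-S_Tz|^2 .$$
Assumptions (A1) and (A2) hold, and
$$G=I-S_T,\qquad U_t=-G,\qquad V_t=I+G\int_t^2(I+\bar B_s)\,ds .$$
Adding $\frac12|y-z|^2$ to $f$ gives the stronger convexity assumed in [2]. It changes neither $V$ nor the exponents below.

**Every exponent in $(1,2]$, in dimension one.** Let $k\ge1$ be real, $S_T=2$ and $1+\bar B_t=k|t-1|^{k-1}$. Then $V_t=\operatorname{sgn}(t-1)|t-1|^k$. Hence (A3) and (P$_k$) hold, with $t_1=1$ and $\Lambda_1=1$. We have
$$\phi_1=-\mathbf 1_{[1,2]},\qquad\psi_1=(1+\bar B)\mathbf 1_{[1,2]},\qquad\langle u,\mathcal Hu\rangle=\int_0^2u^2dt+\Big(\int_0^2u\,dt\Big)^2 .$$
Thus $\mathsf O_1=1$ and $\mathsf C_1=1+k^2/(2k-1)$, and (4.1) gives
$$c_*=\frac{(2k-1)^2}{2(k^2+2k-1)}\,(\iota_k\sigma^2)^{\frac{2k}{2k-1}} .$$
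The spillover coefficient $\bar B$ alone can therefore produce any critical exponent in $(1,2]$. For $k=1$ we have $\bar B=0$ and $c_*=\pi^2\sigma^4/16$, as stated in the introduction.

**Every integer order, with constant coefficients.** Let $n=m=k$, $\bar B=0$ and $S_T=2I-\mathsf J$, where $\mathsf J$ is the nilpotent Jordan block of size $k$. Then $V_t=(t-1)I+(2-t)\mathsf J$, and
$$V_t^{-1}=\sum_{l=0}^{k-1}\frac{(t-2)^l}{(t-1)^{l+1}}\,\mathsf J^l\qquad(t\ne1).$$
The mean field equilibrium is unique, and $\Gamma$ has a pole of order exactly $k$ at $t=1$.

## References

[1] E. Bayraktar and H. Horikawa. Quantitative convergence rates for extended mean field games with volatility control. arXiv:2601.07028, 2026.

[2] A. Bensoussan, B. Li and S. C. P. Yam. Linear quadratic extended mean field games and control problems. arXiv:2311.05176, 2023.

[3] A. Bensoussan, K. C. J. Sung, S. C. P. Yam and S. P. Yung. Linear-quadratic mean field games. *J. Optim. Theory Appl.* 169, 2016.

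[4] A. Cecchin and J. Dianetti. Convergence for linear quadratic potential mean field games. arXiv:2602.14842, 2026.

[5] F. Delarue and R. Foguen Tchuendom. Selection of equilibria in a linear quadratic mean-field game. *Stochastic Process. Appl.* 130, 2020.

[6] H. W. Engl, M. Hanke and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

[7] B. Hofmann. Approximate source conditions in Tikhonov–Phillips regularization and consequences for inverse problems with multiplication operators. *Math. Methods Appl. Sci.* 29, 2006.

[8] R. A. Horn and C. R. Johnson. *Matrix Analysis*, second edition. Cambridge University Press, 2012.

[9] M. Huang, R. P. Malhamé and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6, 2006.

[10] M. Huang and X. Yang. Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria. *J. Syst. Sci. Complex.* 34, 2021.

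[11] M. Huang and M. Zhou. Linear quadratic mean field games: asymptotic solvability and relation to the fixed point approach. *IEEE Trans. Automat. Control* 65, 2020.

[12] D. Lacker. A general characterization of the mean field limit for stochastic differential games. *Probab. Theory Related Fields* 165, 2016.

[13] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.* 2, 2007.

[14] M. Laurière and L. Tangpi. Convergence of large population games to mean field games with interaction through the controls. *SIAM J. Math. Anal.* 54, 2022.

[15] M. Li, C. Mou, Z. Wu and C. Zhou. Linear-quadratic mean field games of controls with non-monotone data. arXiv:2206.01732, 2022.

[16] J. Ma and J. Yong. Approximate solvability of forward-backward stochastic differential equations. *Appl. Math. Optim.* 45, 2002.

[17] M. Nutz, J. San Martin and X. Tan. Convergence to the mean field game limit: a case study. *Ann. Appl. Probab.* 30, 2020.

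[18] B. Yardim, A. Goldman and N. He. When is mean-field reinforcement learning tractable and relevant? arXiv:2402.05757, 2024.

[19] J. Yong. Linear forward-backward stochastic differential equations. *Appl. Math. Optim.* 39, 1999.

## Appendix A Proofs of Statements in Section 3

### A.1 Proof of Lemma 3.1

(i) The coefficients of (3.1), (3.2) and (3.4) are bounded and affine in $h$. Grönwall's inequality gives the uniform bounds and the Lipschitz dependence on $h$.

The functions defining $b_s,\phi_s,\psi_s$ are uniformly bounded, and they are continuous in $s$ for each fixed $t\ne s$. This gives norm continuity.

The orthogonal projection onto $\mathsf H_s$ is strongly continuous in $s$, so $\mathcal H_s$ is too. The spectra of the $\mathcal H_s$ lie in a fixed compact subset of $(0,\infty)$. Polynomial approximation then gives the strong continuity of $\mathcal H_s^{\pm1/2}$.

(ii) Take $h=0$ in (3.1), and set $X=\binom yp$ and $\varrho=\mathcal L_su+b_sx$. Equations (3.1) and (3.2) become
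$$u=\mathcal P^{-1}\varrho+\mathcal KX,\qquad\dot X=\mathcal AX+\mathcal D\mathcal P^{-1}\varrho,\qquad y_s=x,\qquad\Psi_TX_T=0.\tag{A.1}$$
Since $\dot\Psi=-\Psi\mathcal A$, the terminal condition is equivalent to
$$U_sx+V_sp_s+\psi_s^*\varrho=0.\tag{A.2}$$
Multiply by $\ell^\top$ and use the bound $|p_s|\le C(|x|+|u|)$, which follows from (3.1).

(iii) Let $x=0$ and $\varrho\in\mathsf H_s$. If $s\notin\Sigma$, equation (A.2) determines $p_s=-V_s^{-1}\psi_s^*\varrho$. Then (A.1) gives the unique solution $u$ of $\mathcal L_su=\varrho$. Variation of constants yields $|u-\phi_sp_s|\le C|\varrho|$.

(iv) By (A2), $|\mathcal K_t\binom0x|=|\mathcal P_t^{-1}B_t^\top x|\ge c|x|$. Since $\Phi(t,s)=I+O(t-s)$, we have $|(\phi_sx)(t)|\ge c|x|/2$ for all $t>s$ close enough to $s$. ∎

### A.2 Proof of Lemma 3.2

The average of $y^{-j}$ over $j\ne i$ is $hy^i+(1-h)y^{-i}$, and likewise for the controls. Hence, if player $i$ adds $u\in\mathbb H$ to her control, the change in $(y^i,y^{-i})$ solves (3.4) pathwise.

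Introduce the linear backward stochastic equations
$$\begin{aligned}
-dp^i&=(A^\top p^i+h\bar A^\top q^i+f_y)\,dt-d\mathfrak m^i,&p^i_T&=g_y,\\
-dq^i&=(\bar A^\top p^i+(A+(1-h)\bar A)^\top q^i+f_z)\,dt-d\mathfrak n^i,\quad&q^i_T&=g_z.
\end{aligned}\tag{A.3}$$
Here $\mathfrak m^i,\mathfrak n^i$ are square-integrable martingales, and the derivatives are evaluated along $(y^i,v^i,y^{-i},v^{-i})$. Integration by parts against the solution of (3.4) gives
$$r^i=f_v+B^\top p^i+h\bar B^\top q^i.\tag{A.4}$$
Since $J^i$ is quadratic, its change is exactly
$$\mathbb E\langle r^i,u\rangle+\tfrac12\mathbb E\langle u,\mathcal H^hu\rangle.$$
If $u$ has coordinates $(u^0,\kappa')$, the Itô isometry gives
$$\mathbb E\langle u,\mathcal H^hu\rangle=\mathbb E|(\mathcal H^h)^{1/2}u^0|^2+\frac1N\mathbb E\int_0^T|(\mathcal H_s^h)^{1/2}\kappa'_s|^2ds .$$
Completing the square in each coordinate shows that the largest possible gain of player $i$ is $\frac12\|r^i\|_*^2$. Convexity gives $\max_i\|r^i\|_*\ge\|\bar r\|_*$.

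To prove (3.6), average (2.1), (A.3) and (A.4) over $i$. The averages of $y^{-i}$ and $v^{-i}$ are $\bar y$ and $\bar v$. Therefore $(\bar y,\bar p,\bar q)$ has the drifts and terminal conditions of (3.1) with $u=\bar v$. The process $\bar y$ starts from $\bar x_0$ and has noise $N^{-1/2}\sigma\mathbf e\,d\mathbf W$. Moreover,
$$\bar r=\mathcal P\bar v+\mathcal S\bar y+B^\top\bar p+h\bar B^\top\bar q.\tag{A.5}$$

Let $\Theta^\circ$ be the solution $(y,p,q)$ of (3.1) on $[0,T]$ with $(x,u)=(\bar x_0,w^0)$. Let $\Theta^s$ be the solution on $[s,T]$ with $(x,u)=(\sigma_s\mathbf e,\kappa_s)$, computed column by column. The whole path $\Theta^s$ is $\mathcal F_s$-measurable. Set
$$\Theta_t:=\Theta_t^\circ+N^{-1/2}\int_0^t\Theta^s_t\,d\mathbf W_s.$$
By the stochastic Fubini theorem, this adapted process has the drifts of (3.1) with $u=\bar v$, and its martingale differential is $N^{-1/2}\Theta_t^t\,d\mathbf W_t$. Its first component thus has the initial value and the noise of $\bar y$. The terminal conditions hold by linearity.

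Uniqueness for the forward equation, and then for the backward equations, gives $\Theta=(\bar y,\bar p,\bar q)$. Substituting into (A.5) and using (3.2) proves (3.6). ∎

### A.3 Proof of Lemma 3.3

We use the standard $L^2$ estimates for linear forward and backward stochastic equations. Their constants do not depend on the filtration, and hence not on $N$.

The controls $\hat v^i$ are i.i.d. with mean $\upsilon$. Writing $\hat w=\frac1N\sum_i\hat v^i$, we therefore have
$$\|\hat w-\upsilon\|+\|\hat v^{-i}-\upsilon\|\le CN^{-1/2}.\tag{A.6}$$
Together with $\|\bar v-\hat w\|\le D_N(\mathbf v)^{1/2}$, this proves (ii).

For (i), consider the states under $\hat{\mathbf v}$, and measure them and the adjoint processes in the norm $\sup_t(\mathbb E|\cdot|^2)^{1/2}$. The averaged state equation and (A.6) give $\bar y-\xi=O(N^{-1/2})$. Since $y^{-i}=\bar y-h(y^i-\bar y)$, equation (2.1) then gives, in turn,
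$$y^i=O(1),\qquad y^{-i}-\xi=O(N^{-1/2}),\qquad y^i-\hat x^i=O(N^{-1/2}).$$
By (A.3), $q^i=O(1)$. Consequently $p^i-\hat p^i=O(N^{-1/2})$, where $\hat p^i$ is the adjoint process of player $i$ in the mean field problem.

The optimality condition of that problem is $f_v(\hat x^i,\hat v^i,\xi,\upsilon)+B^\top\hat p^i=0$. Subtracting it from (A.4) shows that the gradients $\hat r^i$ at $\hat{\mathbf v}$ satisfy
$$\|\hat r^i\|\le CN^{-1/2}.\tag{A.7}$$
Lemma 3.2 now gives (i).

For (iii), note that the map $\mathbf v\mapsto(r^i)$ is affine. Adding the same process to every control changes all the $r^i$ by the same amount.

Suppose instead that we add processes $u^i$ with $\sum_iu^i=0$. Then $\bar y$ does not change, so the changes in $(y^{-i},v^{-i})$ are $-h$ times those in $(y^i,v^i)$. By (2.1), (A.3) and (A.4), the gradient $r^i$ changes by $\mathcal T^hu^i$, where $\mathcal T^h$ is a linear operator on $\mathbb H$ that does not depend on $i$. The same equations give $\|\mathcal T^h-\mathcal T^0\|_{\rm op}\le Ch$.

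The operator $\mathcal T^0$ is the Hessian of the individual mean field problem, so $\mathcal T^0\ge2\delta I$. Thus $(\mathcal T^h)^{-1}$ exists and is uniformly bounded for large $N$. Define
$$v^i:=\hat v^i+(w-\hat w)-(\mathcal T^h)^{-1}\Big(\hat r^i-\frac1N\sum_j\hat r^j\Big).$$
The last terms sum to zero over $i$. Hence $\bar v=w$, and all the gradients coincide. Finally, (A.6) and (A.7) give $\|v^i-\hat v^i\|\le\|w-\upsilon\|+CN^{-1/2}$ for every $i$, which proves (iii). ∎
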